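# On the Exact Zero-Delay Energy-Distortion Dispersion Under Additive White Gaussian Noise and the Bandwidth It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sample of a source with a log-concave density $f$ is sent over $N$ uses of an additive white Gaussian noise channel, and every codeword has energy-to-noise ratio at most $\gamma$. We prove that if $\gamma\to\infty$ and $\gamma^2/N\to\beta<\infty$, the minimum mean square error over all encoders and decoders is asymptotic to $\Omega_f\,e^{\beta/48}\gamma^{-1/3}e^{-\gamma/6}$. The constant $\Omega_f$ is given by a variational formula. The unlimited-bandwidth optimum is asymptotically attained if and only if $N/\gamma^2\to\infty$. For uniform and Gaussian sources, this optimum is more than 2.8 dB and 6.2 dB, respectively, below the bounds known for analog pulse position modulation.

**Index Terms.** Bandwidth, companding, converse bounds, energy-distortion dispersion, joint source-channel coding, zero-delay.

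## I. Introduction

A battery-powered sensor that must report each measurement at once cannot code over blocks of samples. It can, however, spread each sample over many channel uses. We ask how small its mean square error (MSE) can be for a given energy, and how many channel uses it needs to get there.

Let $D(\gamma,N)$ be the least MSE attainable with $N$ uses of an additive white Gaussian noise channel when every codeword has energy-to-noise ratio (ENR) at most $\gamma$. Let $D(\gamma)=\inf_N D(\gamma,N)$. Sevinç and Tuncel [1], building on [2], studied the expansion
$$-\ln D(\gamma)=\Theta\gamma+\Upsilon(\gamma)+o(1),\tag{1}$$
where $\Theta$ is the *energy-distortion exponent* and the sublinear term $\Upsilon$ is the *energy-distortion dispersion*.

For a uniform source, Burnashev [3] showed that $\Theta=1/6$ and $\Upsilon(\gamma)\le C\ln\gamma$, with an unspecified $C$. In [1], an optimized compander and orthogonal signaling give $\Upsilon\ge0.9458$ for a uniform source and $\Upsilon\ge-2.2682$ for a Gaussian source. That scheme takes on the order of $e^{\gamma/12}$ channel uses. The best achievability result we know of is due to Lev and Khina [4], who obtained $\Upsilon\ge\frac13\ln\gamma-O(1)$ by analog pulse position modulation (PPM) with unlimited bandwidth. For $N$ proportional to $\gamma$, Weinberger and Merhav [5] bounded the exponent.

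Our main contribution is to determine the dispersion together with its dependence on $N$. For every log-concave source density $f$, and whenever $\gamma^2/N$ stays bounded,
$$-\ln D(\gamma,N)=\frac\gamma6+\frac13\ln\gamma-\ln\Omega_f-\frac{\gamma^2}{48N}+o(1).\tag{2}$$
For all $N\ge\gamma$, we show that the loss caused by the finite bandwidth is of order $\gamma^2/N$, up to an additive constant.

Section II gives the model, the theorems and some tools. Section III constructs the scheme, and Section IV proves the converse. Section V bounds $\Omega_f$ for Gaussian and uniform sources. Section VI compares the results with earlier ones.

## II. System Model

The source $X$ has a log-concave density $f$. Such a density is bounded, has exponentially decaying tails, and is positive and continuous in the interior of its support. A measurable encoder $s:\mathbb R\to\mathbb R^N$ satisfies $\|s(x)\|^2\le\gamma$ for all $x$. The decoder estimates $X$ from $s(X)+Z$.

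Throughout, $Z$ is an independent standard Gaussian vector of the appropriate dimension, and $\varphi$ is its density. Positive constants $c,C$ may change from line to line. We put
$$\Delta=\gamma^{-1/6}e^{-\gamma/12}.$$

### A. Main results

For vectors $u=(u_1,\dots,u_T)$ in a Euclidean space, let
$$V(u)=\min_g\sum_j\mathbb E\big(g(u_j+Z)-j\big)^2,\qquad H(u)=\int\Big(\sum_j\varphi(y-u_j/2)^2\Big)^{1/2}dy.\tag{3}$$
We use the same notation for any finite set of integer labels. Both quantities depend only on the distances between the labeled vectors, and $H$ is subadditive under unions. The first measures the small errors within a block of signals. The second will measure how often the block is confused with a distant one. Define the universal constant
$$\kappa=\inf_{T,u}\Big(\frac{V(u)}T+\frac1{12}\Big)\Big(\frac{H(u)}T\Big)^4.\tag{4}$$

For a probability density $\nu$, let
$$\Sigma(\nu)=\iint\ln|x-x'|\,\nu(x)\nu(x')\,dx\,dx',\qquad J(\nu)=4\Sigma(\nu)+\int\nu\ln\frac{f^3}{\nu^5}.\tag{5}$$
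A *test density* is positive and continuous on a compact interval in the interior of the support of $f$, and is zero elsewhere. Let $J_f$ be the supremum of $J$ over test densities, and set
$$\Omega_f=\tfrac34\big(\pi\kappa\,e^{J_f}\big)^{1/3}.\tag{6}$$

**Theorem 1.** *Let $f$ be log-concave. Then $0<\Omega_f<\infty$. If $\gamma\to\infty$ and $\gamma^2/N\to\beta\in[0,\infty]$, then*
$$\gamma^{1/3}e^{\gamma/6}D(\gamma,N)\longrightarrow\Omega_f\,e^{\beta/48}.$$
*In particular, $D(\gamma)\sim\Omega_f\gamma^{-1/3}e^{-\gamma/6}$.*

**Theorem 2.** *Let $f$ be log-concave. There are $c,C,\gamma_0>0$ such that, for all $\gamma\ge\gamma_0$ and $N\ge\gamma$,*
$$c\,\frac{\gamma^2}N-C\le\ln\big(\gamma^{1/3}e^{\gamma/6}D(\gamma,N)\big)\le\frac{\gamma^2}{48N}+C.$$

### B. Confusion between two clusters

Let $\mu$ be a finite source measure, with output density $p=\int\varphi(\cdot-s(x))\mu(dx)$. Its minimum integrated square error is increasing in $\mu$ and equals
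$$\frac12\iint(x-x')^2\int\frac{\varphi(y-s(x))\,\varphi(y-s(x'))}{p(y)}\,dy\;\mu(dx)\mu(dx').\tag{7}$$

Write $[p,q]=pq/(p+q)$. For signals $s_j$ of energy $\gamma$ and weights $f_j>0$, put
$$p_j=f_j\varphi(\cdot-s_j),\qquad d_{jk}=\|s_j-s_k\|,\qquad t_{jk}=\langle s_j,s_k\rangle/4.$$
Then $\sqrt{p_jp_k}$ is $B_{jk}$ times the density of $Q_{jk}=\mathcal N((s_j+s_k)/2,I)$, where
$$B_{jk}=\sqrt{f_jf_k}\,e^{-d_{jk}^2/8}=\sqrt{f_jf_k}\,e^{-\gamma/4+t_{jk}}.\tag{8}$$
Let $z$ be the coordinate along $s_j-s_k$, measured from the midpoint. (Any axis will do if $s_j=s_k$.) It is standard normal under $Q_{jk}$, and
$$[p_j,p_k]=\frac{\sqrt{p_jp_k}}{2\cosh\big((d_{jk}z+\ln(f_j/f_k))/2\big)},\qquad\int[p_j,p_k]\le B_{jk}\min\{1,2/d_{jk}\}.\tag{9}$$

We need a version of these formulas for clusters of signals. Part (i) below adapts Hu's correlation inequality for convex functions [6] to log-convex functions.

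**Lemma 1.** *Fix $r$. Let $a,b$ be families of at most $r$ signals of energy $\gamma$, each family of diameter at most $r$, with common weights $f_a,f_b$. Put $p_a=\sum_{j\in a}p_j$, $H_a=H((s_j)_{j\in a})$ and $B_{ab}=\int\sqrt{p_ap_b}$.*

*(i) There is a point $\bar s_a$ in the convex hull of $a$, depending only on $a$, such that*
$$B_{ab}\ge\sqrt{f_af_b}\,H_aH_b\,e^{-\gamma/4+\langle\bar s_a,\bar s_b\rangle/4}.$$

*(ii) If $|\ln(f_a/f_b)|\le r$ and $|t_{jk}|\le r$ for all $j\in a$, $k\in b$, then, uniformly as $\gamma\to\infty$,*
$$\int[p_a,p_b]\sim\frac{\sqrt\pi}{2\sqrt\gamma}B_{ab}.$$

*(iii) If, in addition, all these $t_{jk}$ equal $t+o(1)$, then $B_{ab}\sim\sqrt{f_af_b}\,H_aH_b\,e^{-\gamma/4+t}$.*

*Proof.* (i) The function $\psi_a(y)=(\sum_{j\in a}e^{\langle s_j,y\rangle})^{1/2}$ is log-convex, so $\nabla^2\psi_a\succeq\nabla\psi_a\nabla\psi_a^{\mathsf T}/\psi_a$. We have $\mathbb E\psi_a(Z)=e^{\gamma/8}H_a$. The point $\bar s_a=2\mathbb E\nabla\psi_a(Z)/\mathbb E\psi_a(Z)$ lies in the convex hull of $a$.

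Let $F(\rho)=\mathbb E\psi_a(Z)\psi_b(Z_\rho)$, where $Z_\rho$ is a $\rho$-correlated copy of $Z$. Gaussian integration by parts and Cauchy–Schwarz give
$$F'=\mathbb E\langle\nabla\psi_a,\nabla\psi_b\rangle,\qquad F''=\mathbb E\operatorname{tr}(\nabla^2\psi_a\nabla^2\psi_b)\ge\mathbb E\frac{\langle\nabla\psi_a,\nabla\psi_b\rangle^2}{\psi_a\psi_b}\ge\frac{(F')^2}F.$$
Hence $F(1)\ge F(0)e^{F'(0)/F(0)}$. This proves (i), since $B_{ab}=\sqrt{f_af_b}\,e^{-\gamma/2}F(1)$.

(ii) Fix $j\in a$ and $k\in b$. Put $d=d_{jk}\sim\sqrt{2\gamma}$ and $y=(s_j+s_k)/2+Z$. Then
$$R_a:=\frac{p_a}{p_j}=\sum_{l\in a}\exp\Big(\langle s_l-s_j,Z\rangle-\frac{d_{lj}^2}4+2(t_{lk}-t_{jk})\Big),$$
and similarly for $R_b=p_b/p_k$. Each $s_l-s_j$ has component $O(1/d)$ along the $z$-axis. Thus $R_a=R_a^0e^{O(|z|/d)}$, where $R_a^0\ge1$ is the value at $z=0$. The variables $R_a^0,R_b^0$ are independent of $z$ and have uniformly bounded moments of each order. With $\ell=\ln(f_aR_a^0/(f_bR_b^0))$,
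$$\int[p_a,p_b]=B_{jk}\,\mathbb E\frac{\sqrt{R_a^0R_b^0}\;e^{O(|z|/d)}}{2\cosh((dz+\ell)/2)}\sim\frac{\pi B_{jk}}{d\sqrt{2\pi}}\,\mathbb E\sqrt{R_a^0R_b^0},$$
because $\int dx/(2\cosh(x/2))=\pi$. Also $B_{ab}=B_{jk}\mathbb E\sqrt{R_aR_b}\sim B_{jk}\mathbb E\sqrt{R_a^0R_b^0}$, which proves (ii).

(iii) The terms $t_{lk}-t_{jk}$ tend to zero. So do the covariances between the exponents in $R_a$ and those in $R_b$. Therefore $\mathbb E\sqrt{R_aR_b}=H_aH_b+o(1)$. ∎

## III. Transmission of a Log-Concave Source

As in [1], the source is quantized with a point density chosen for the end-to-end distortion. We group the cells into blocks and give each block a randomly rotated copy of a fixed configuration $u$. We also spend a bounded amount of energy on a coarse description of $X$. This makes costly confusions rarer at the expense of cheap ones.

### A. The point density and the coarse description

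**Lemma 2.** *There is a density $\nu_*$ whose potential $U(x)=\int\ln|x-x'|\,\nu_*(x')dx'$ is continuous, equals $\ln(1+|x|)+O(1)$, and satisfies*
$$\nu_*=f^{3/5}e^{8U/5}/\mathcal Z$$
*for a normalizing constant $\mathcal Z$. Moreover, $J(\nu_*)=5\ln\mathcal Z-4\Sigma(\nu_*)\le J_f$.*

*Proof.* The function $w=f^{3/5}(1+|x|)^{8/5}$ is bounded and has exponential tails. Let $\nu$ be a density bounded by any multiple of $w$, let $U_\nu$ be its potential, and put $m=\int\ln(1+|x|)\,\nu$.

Then $U_\nu(x)\le\ln(1+|x|)+m$. On a fixed interval where $f$ is bounded below, the average of $U_\nu$ is at least $m-C$. By Jensen's inequality, $\int f^{3/5}e^{8U_\nu/5}\ge ce^{8m/5}$, with $c$ independent of $\nu$. Hence the normalization of $f^{3/5}e^{8U_\nu/5}$ is at most $w/c$.

This defines a self-map of the set of densities bounded by $w/c$. That set is nonempty, convex, and weakly compact and metrizable in $L^1$. Weak convergence in it implies pointwise convergence of the potentials, so the map is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $\nu_*$.

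The properties of $U$ follow from $\nu_*\le w/c$. The value of $J(\nu_*)$ follows from $f^3/\nu_*^5=\mathcal Z^5e^{-8U}$. Finally, normalized restrictions of $\nu_*$ to growing compact intervals are test densities, and their values of $J$ tend to $J(\nu_*)$. ∎

We use the unnormalized point density $\lambda=f^{1/5}e^{-4U/5}$. On the support of $f$,
$$f/\lambda^2=\sqrt{f\lambda}\;e^{2U}=\mathcal Z\nu_*.\tag{10}$$
With $\delta_x$ the unit mass at $x$, define
$$K_\epsilon(x,x')=-\iint\ln\big((y-y')^2+\epsilon^2\big)\,(\delta_x-\nu_*)(dy)\,(\delta_{x'}-\nu_*)(dy').$$
This continuous kernel is positive semidefinite, because Gaussian kernels are and
$$\ln(1+y^2/\epsilon^2)=\int_0^\infty(1-e^{-\tau y^2})e^{-\tau\epsilon^2}\,\frac{d\tau}\tau.$$
Expanding $K_\epsilon$ and using dominated convergence and (10), we obtain
$$\limsup_{\epsilon\to0}\iint(x-x')^2e^{K_\epsilon(x,x')}\sqrt{(f\lambda)(x)(f\lambda)(x')}\,dx\,dx'\le\mathcal Z^2e^{-2\Sigma(\nu_*)}.\tag{11}$$

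### B. The scheme and its distortion

Assume $\gamma^2/N\to\beta<\infty$. Fix $u_1,\dots,u_T\in\mathbb R^T$ and positive numbers $\epsilon,R,\ell$. Let $\delta$ be a constant multiple of $\Delta$, to be chosen later.

Cut the line into intervals of length $\ell$ with midpoints $x_i$. Let $f_i$ be the supremum of $f$ on the $i$th interval, and ignore intervals with $f_i=0$. By monotonicity we may replace $f$ by the step function with values $f_i$. Put $\lambda_i=f_i^{1/5}e^{-4U(x_i)/5}$.

Divide the $i$th interval into $n_i=\lceil\ell\lambda_i/(T\delta)\rceil$ equal blocks, each consisting of $T$ equal cells. Each cell has mass $m_i=f_i\ell/(Tn_i)$. Choose vectors $\phi_i$, in a space of fixed dimension $q$, with $\langle\phi_i,\phi_{i'}\rangle=K_\epsilon(x_i,x_{i'})$ when $|x_i|,|x_{i'}|\le R$. Put $\phi_i=0$ when $|x_i|>R$.

For each block $a$, draw an independent uniformly random linear isometry $O_a:\mathbb R^{T+1}\to\mathbb R^{N-q}$. If $a$ lies in the $i$th interval, its $j$th cell is sent as
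$$\Big(2\phi_i,\;O_a\big(\sqrt{\gamma-4\|\phi_i\|^2-\|u_j\|^2},\;u_j\big)\Big).\tag{12}$$
This signal has energy $\gamma$. The decoder computes the conditional mean.

*Pairs in the same block.* In (7), replace $p$ by the smaller output density $p_a$ of that block. These pairs then contribute at most $\delta^2\mathsf a$, where
$$\mathsf a=\Big(\frac{V(u)}T+\frac1{12}\Big)\,\ell\sum_i\frac{f_i}{\lambda_i^2}.$$

*Pairs in different blocks.* Let $a\ne b$ lie in intervals $i,i'$. In (7), replace $p$ by $p_a+p_b$. Note that $[p_a,p_b]\le\sum_{j\in a,k\in b}[p_j,p_k]$, and that $d_{jk}^2<\gamma$ implies $t_{jk}>\gamma/8$. So (9) gives
$$\int[p_a,p_b]\le2\Delta^3\sqrt{m_im_{i'}}\sum_{j\in a,k\in b}\big(e^{t_{jk}}+\sqrt\gamma\,e^{2t_{jk}-\gamma/8}\big).\tag{13}$$
Independent uniform unit vectors $e,e'$ in $\mathbb R^{N-q}$ satisfy $\mathbb E\exp(\tau\langle e,e'\rangle)\le\exp(\tau^2/(2(N-q)))$. Hence the sum in (13) is bounded in $L^2$, uniformly in $a,b$ and $\gamma$.

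Let $e_a$ be the first column of $O_a$. The entries of $O_a^{\mathsf T}O_b$ are of order $N^{-1/2}$ in probability, and $\gamma/N\to0$. Therefore
$$t_{jk}=\langle\phi_i,\phi_{i'}\rangle+\tfrac\gamma4\langle e_a,e_b\rangle+o(1)\quad\text{in probability}.$$
The middle term converges in law to $\mathcal N(0,\beta/16)$. Also $H_a\to H(u)$. Lemma 1(ii),(iii) and uniform integrability give, for fixed $i,i'$,
$$\mathbb E\int[p_a,p_b]\sim\frac{\sqrt\pi}2\Delta^3\sqrt{m_im_{i'}}\,H(u)^2\,e^{\langle\phi_i,\phi_{i'}\rangle+\beta/32}.$$
The quantity $\sqrt\delta\,n_i\sqrt{m_i}$ tends to $\ell\sqrt{f_i\lambda_i}/T$ and is at most $C\sqrt{f_i}$. By dominated convergence, pairs in different blocks contribute at most $(\mathsf b+o(1))\Delta^3/\delta$ on average, where
$$\mathsf b=\frac{\sqrt\pi}4e^{\beta/32}\Big(\frac{H(u)}T\Big)^2\ell^2\sum_{i,i'}(|x_i-x_{i'}|+\ell)^2\sqrt{f_i\lambda_if_{i'}\lambda_{i'}}\;e^{\langle\phi_i,\phi_{i'}\rangle}.$$

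Some choice of the isometries does at least as well as the average. The minimum of $\delta^2\mathsf a+\Delta^3\mathsf b/\delta$ over $\delta$ is $3(\mathsf a\mathsf b^2/4)^{1/3}\Delta^2$. Let $\ell\to0$, then $R\to\infty$, then $\epsilon\to0$, and take the infimum over $u$. By (10), (11) and Lemma 2,
$$\limsup\frac{D(\gamma,N)}{\Delta^2}\le\frac34\big(\pi\kappa e^{J(\nu_*)}\big)^{1/3}e^{\beta/48}\le\Omega_fe^{\beta/48}.\tag{14}$$

For the upper bound of Theorem 2, take $T=1$ and $u_1=0$, and omit the vectors $\phi_i$. When $N\ge\gamma$, the mean of the sum in (13) is at most
$$e^{\gamma^2/(32N)}+\sqrt\gamma\,e^{\gamma^2/(8N)-\gamma/8}\le Ce^{\gamma^2/(32N)}.$$
Thus $D(\gamma,N)\le C(\delta^2+\Delta^3e^{\gamma^2/(32N)}/\delta)$ for every $\delta\le1$. The choice $\delta=\Delta e^{\gamma^2/(96N)}$ proves the bound.

## IV. Optimality of the Scheme

We show that the distortion of every good encoder splits into the two terms found above. The difficulty is that a third signal could mask the confusion between $s_j$ and $s_k$. This confusion takes place near $(s_j+s_k)/2$, where each signal is present at half amplitude, so we first study decoding at half amplitude. We then rule out masking, and finally bound the effect of the dimension $N$.

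### A. Decoding at half amplitude

The next proof applies a Gaussian interpolation in the style of Kahane [7] to a functional of Gallager type [8].

**Lemma 3.** *There is an absolute constant $\theta>0$ with the following property. Let $\mathcal J\subset\{1,\dots,n\}$, and suppose that $\mathbb E(g(s_j+Z)-j)^2\le A$ for all $j\in\mathcal J$. Then some estimator $\tilde g$ satisfies*
$$\sum_{j\in\mathcal J}\mathbb E\,|\tilde g(s_j/2+Z)-j|^\theta\le C(A)\,n.$$

*Proof.* Let $P_s=\mathcal N(s,I)$, and let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, every event $\mathcal E$ satisfies
$$\Phi^{-1}(P_s(\mathcal E))\le\Phi^{-1}(P_{s'}(\mathcal E))+\|s-s'\|.\tag{15}$$
Put $\alpha=10^{-3}$. Let the integer $m$ be large in terms of $A$. In this proof, $o(1)$ refers to $m\to\infty$.

*Step 1: distances.* Fix $j$ and let $\mathcal E=\{|g-j|\ge m/2\}$. If $|l-j|\ge m$, then both $P_{s_j}(\mathcal E)$ and $P_{s_l}(\mathcal E^c)$ are at most $4A/m^2$. By (15),
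$$d_{jl}^2\ge(16-o(1))\ln m\qquad\text{whenever }|l-j|\ge m.\tag{16}$$

*Step 2: few pairs come near equality.* Call $l$ *close* to $j$ if $|l-j|\ge m$ and $d_{jl}^2\le(16+\alpha)\ln m$. We claim that at most $m^{1/5}$ labels are close to $j$.

Otherwise, choose $\lfloor m^{1/25}\rfloor$ of them with mutual label distances at least $m^{1/10}$. By (16), their squared signal distances are at least $1.5\ln m$. For each chosen $l$, put $y_l=s_j+(\frac12+\alpha)(s_l-s_j)$, and let $\mathcal V_l$ be the Voronoi cells of these points.

Since $(\frac12-\alpha)\sqrt{16+\alpha}<2$, (15) gives $P_{y_l}(\mathcal E^c)\to0$. The union bound gives $P_{y_l}(\mathcal V_l^c)\le m^{1/25-3/64}\to0$. So $P_{y_l}(\mathcal E\cap\mathcal V_l)\ge1/2$, and (15) yields
$$P_{s_j}(\mathcal E\cap\mathcal V_l)\ge\Phi(-\|y_l-s_j\|)\ge m^{-2.01}.$$
Summing over $l$ contradicts $P_{s_j}(\mathcal E)\le4A/m^2$.

*Step 3: the overlap of two intervals.* Let $I,I'$ be the nonempty intersections of $\mathcal J$ with two intervals of $m$ integers that are at distance at least $m$. Put $1/\rho=1+\alpha/64$. For a standard Brownian motion $B_\tau$, let
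$$M_j=e^{\langle s_j,B_\tau\rangle-\tau\|s_j\|^2/2},\qquad F=\Big(\sum_IM_j^\rho\cdot\sum_{I'}M_l^\rho\Big)^{1/(2\rho)},\qquad\Psi(\tau)=\mathbb EF.$$
On each of $I,I'$, let $w_j$ be the probability weights proportional to $M_j^\rho$. Let $\mu,\mu'$ be the resulting mean signals and $v,v'$ their total variances. By Itô's formula,
$$\Psi'=-\mathbb E\Big[F\Big(\frac{1-\rho}4(v+v')+\frac{\|\mu-\mu'\|^2}8\Big)\Big]\le-\frac{1-\rho}4\,\mathbb E\Big[F\sum_{j\in I,\,l\in I'}w_jw_ld_{jl}^2\Big].$$
The inequality holds because $\rho\ge1/2$ and the last sum equals $v+v'+\|\mu-\mu'\|^2$.

For $\tau\le1/8$ we insert (16). For $\tau\ge1/8$ we use $Fw_jw_l\le\sqrt{M_jM_l}$, which also follows from $\rho\ge1/2$. The mean of $\sqrt{M_jM_l}$ is $e^{-\tau d_{jl}^2/8}\le m^{-15/64}$, and there are at most $m^{6/5}$ close pairs. Hence
$$\Psi'\le-\tfrac{1-\rho}4(16+\alpha)(\ln m)\,(\Psi-m^{0.97})\qquad(\tau\ge1/8).$$
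Starting from $\Psi(0)\le m^{1/\rho}$, we get
$$\Psi(1/4)\le m^{1/\rho-(1-\rho)(1+\alpha/32)+o(1)}+m^{0.97}.$$
The first exponent is $1-(1-\rho)\alpha/64+o(1)$. Thus $\Psi(1/4)\le C(A)m^{1-2\theta}$ for an absolute $\theta>0$. After increasing $C(A)$, this holds for all $m\ge1$.

*Step 4: the estimator.* Put $q_I=\sum_I\varphi(\cdot-s_j/2)$. Draw $\tilde g$ from the posterior law of a uniform label sent at half amplitude. Since $\rho\le1$,
$$\sum_{j\in I}P_{s_j/2}(\tilde g\in I')=\int\frac{q_Iq_{I'}}{q_{\mathcal J}}\le\int\sqrt{q_Iq_{I'}}\le\Psi(1/4).$$
The pairs with $2m\le|j-l|<4m$ are covered by $O(n/m)$ products $I\times I'$. They therefore contribute at most $C(A)nm^{-\theta}$ to the required sum. Sum over dyadic $m$, and fix the randomization of $\tilde g$. ∎

**Positivity of $\kappa$.** Given $u$, put $v=V(u)/T$ and $m=\max\{1,\lceil\sqrt v\rceil\}\le T$. At least $T/2$ labels have MSE at most $2m^2$ under the optimal estimator. Split these labels into residue classes modulo $m$, and rescale the labels in each class by $m$. Lemma 3 applies to each class with $A=2$ and $n=\lceil T/m\rceil$.

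So, for an absolute $L$, the probabilities of $|\tilde g-j|\le L$ sum to at least $T/4$ over all classes. For each class,
$$H(\text{class})\ge\int\max_j\varphi(y-u_j/2)\,dy\ge\frac1{2L+1}\sum_jP_{u_j/2}(|\tilde g-j|\le L).$$
By Cauchy–Schwarz, $H(u)\ge m^{-1/2}\sum H(\text{class})\ge cT/\sqrt m$. Since $m^2\le C(v+1/12)$, we conclude that $\kappa>0$.

### B. Masking is negligible

Comparing the error with a sum of pairwise terms is a familiar strategy in converse proofs; see [9]. Here we need a comparison that keeps the leading constant. Given $L$, call $j$ and $l$ *neighbors*, written $j\sim l$, if $|j-l|\le L$ and $d_{jl}\le L$.

**Lemma 4.** *Let $\mathcal J\subset\{1,\dots,n\}$. Suppose that, for all $j\in\mathcal J$, we have $\|s_j\|^2=\gamma\ge1$, $1/A\le f_j\le A$, and*
$$\mathbb E(g(s_j+Z)-j)^2\le A,\qquad\mathbb E|\tilde g(s_j/2+Z)-j|^\theta\le A.$$
*Then the following hold, with $C$ depending only on $A$.*

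*(i) $\Gamma:=\sum_{j,k}(j-k)^2B_{jk}\le C\sqrt\gamma\,n$.*

*(ii) For each $\eta\in(0,1)$ there are $L=L(A,\eta)$ and sets $G_{jk}$, $j\ne k$, such that*
$$\sum_{l\not\sim j,\;l\not\sim k}p_l\le\eta(p_j+p_k)\quad\text{on }G_{jk},$$
$$\sum_{j,k:\,d_{jk}^2\ge\gamma}(j-k)^2\int_{G_{jk}^c}[p_j,p_k]\le C(\eta+e^{-\sqrt\gamma/2})\,n.$$

*Proof.* Let $\mathcal E_j$ be the set of $y$ such that $|\tilde g(y)-j|\le L_0$ and $y$ is closer to $s_j/2$ than to every $s_l/2$ with $|l-j|\le L$, $d_{jl}>L$. Then
$$P_{s_j/2}(\mathcal E_j^c)\le AL_0^{-\theta}+2Le^{-L^2/32},$$
$$\sum_{j:\,j\not\sim l}P_{s_l/2}(\mathcal E_j)\le(2L_0+1)A(L-L_0)^{-\theta}+2Le^{-L^2/32}.$$
Choose $L_0$, and then $L$, so that both bounds are at most $\eta^2$. Define
$$\mathcal F_{jk}=\{l:l\not\sim j,\ |l-k|\ge|j-k|/2\},\qquad\mathcal C_{jk}=\Big\{y:\sum_{l\in\mathcal F_{jk}}\sqrt{p_l/p_j}\le\eta\Big\}.$$
Put $G_{jk}=\mathcal C_{jk}\cap\mathcal C_{kj}$ and $q_{jk}=Q_{jk}(G_{jk}^c)$. A label that neighbors neither $j$ nor $k$ lies in $\mathcal F_{jk}\cup\mathcal F_{kj}$. This gives the first claim of (ii).

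Split according to whether $y-s_k/2\in\mathcal E_j$, and use Markov's inequality:
$$B_{jk}Q_{jk}(\mathcal C_{jk}^c)\le\eta^2B_{jk}+\frac1\eta\sum_{l\in\mathcal F_{jk}}B_{lk}P_{s_l/2}(\mathcal E_j).$$
Multiply by $(j-k)^2$, which is at most $4(l-k)^2$ in the last sum. Summing that term over $j$ first, we obtain
$$\sum_{j,k}(j-k)^2B_{jk}q_{jk}\le10\eta\,\Gamma.\tag{17}$$

The set $G_{jk}$ is convex. By Prékopa's theorem that marginals of log-concave functions are log-concave, $Q_{jk}(G_{jk}\mid z)$ is log-concave in $z$. Therefore, for each $z_0\in[-1,1]$, the function $Q_{jk}(G_{jk}^c\mid z)$ is at least its value at $z_0$ on one of the two half-lines starting at $z_0$. Each half-line has probability more than $1/7$, so
$$Q_{jk}(G_{jk}^c\mid z)\le7q_{jk}\qquad(|z|\le1).$$
By (9), $[p_j,p_k]$ is within constant factors of $\sqrt{p_jp_k}\,e^{-d_{jk}|z|/2}$. Consequently,
$$\int_{G_{jk}^c}[p_j,p_k]\le\frac{CB_{jk}}{d_{jk}}\big(q_{jk}+e^{-d_{jk}/2}\big),\qquad\int_{G_{jk}}[p_j,p_k]\ge\frac{cB_{jk}}{\sqrt\gamma}(1-7q_{jk}).\tag{18}$$
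For the second bound we integrated over $|z|\le\gamma^{-1/2}$ and used $d_{jk}\le2\sqrt\gamma$.

To prove (i), take $\eta=1/140$ and retain each label independently with probability $1/2$. With probability at least $2^{-4L-2}$, the labels $j,k$ are retained and all their other neighbors are deleted. The remaining output density is then at most $2(p_j+p_k)$ on $G_{jk}$. Every subcode has weighted square error at most $A^2n$. Averaging (7) and using (17) and (18), we find
$$A^2n\ge\frac c{\sqrt\gamma}\sum_{j,k}(j-k)^2B_{jk}(1-7q_{jk})\ge\frac{c\,\Gamma}{2\sqrt\gamma}.$$
This is (i). For arbitrary $\eta$, the second claim of (ii) follows from (i), (17) and (18). ∎

By (8), part (i) says that $n^{-2}\sum((j-k)/n)^2e^{t_{jk}}\le C(n\Delta)^{-3}$. The sum $n^{-2}\sum_{j\ne k}|(j-k)/n|^{-2/3}$ is bounded, so Hölder's inequality gives
$$\frac1{n^2}\sum_{j,k\in\mathcal J}e^{t_{jk}/4}\le C(n\Delta)^{-3/4}+\frac{e^{\gamma/16}}n.\tag{19}$$
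Negative inner products are controlled as well. If $S,S'$ are i.i.d. bounded vectors and $t=\langle S,S'\rangle/4$, then $\mathbb Et^k=\|\mathbb E(S/2)^{\otimes k}\|^2\ge0$ for all $k$. Hence
$$\mathbb Ee^{|t|/4}\le2\,\mathbb Ee^{t/4}.\tag{20}$$

### C. The cost of a finite dimension

The inequalities of Welch [10] and Sidelnikov [11] bound $\mathbb Ee^t$ from below in terms of the dimension. Our average carries the weight $(x-x')^2$, which is not a positive semidefinite kernel, so those inequalities do not give its sharp value. The following lemma allows such weights.

**Lemma 5.** *Let $\gamma\to\infty$ with $\gamma^2/N\to\beta<\infty$. For each $\gamma$, let $(\xi,S)$ be a finitely supported random pair, with $\xi$ in a fixed compact subset of $\mathbb R^2$, $S\in\mathbb R^N$, and $\|S\|^2\sim\gamma$ uniformly. Let $(\xi',S')$ be an independent copy and $t=\langle S,S'\rangle/4$. Suppose that $\mathbb Ee^{t/4}$ is bounded and that $(\xi,\xi',t)$ converges in law. Write $\mathbb E_\infty$ for expectation under the limit. Then every continuous $w=w(\xi,\xi')\ge0$ with $\mathbb E_\infty w^{-1/3}<\infty$ satisfies*
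$$\mathbb E_\infty[we^t]\ge\exp\big(\mathbb E_\infty\ln w+\beta/32\big).$$

*Proof.* We may assume that the left side is finite.

*Step 1: a regular partition.* We use the multicolor Szemerédi regularity lemma with the counting lemma [12], in the following form. Color the pairs of points of a finite probability space symmetrically with $q$ colors, and fix $k$ and $\epsilon>0$. Every partition into $m$ parts has a refinement into at most $C(q,k,\epsilon,m)$ parts with this property. Draw two independent parts according to their masses, and then $k$ independent points from each. Except with probability $\epsilon$ over the parts, the conditional law of the $k\times k$ array of colors is within $\epsilon$, in total variation, of an array with i.i.d. entries.

By (20), $t$ can be rounded to finitely many values with arbitrarily small error in any given $L^p$, uniformly in $\gamma$. Color each pair by its rounded value. Start from a partition in which $\xi$ varies little on each part, and let the parameters improve slowly enough as $\gamma\to\infty$.

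We obtain a part label $\Lambda$ that takes at most $\gamma$ values and determines $\xi$ up to $o(1)$. Let $W$ be the conditional law of $t$ given $(\Lambda,\Lambda')$. Draw $S_1,\dots,S_k$ independently from part $\Lambda$ and $S_1',\dots,S_k'$ from part $\Lambda'$, and put $t_{uv}=\langle S_u,S_v'\rangle/4$. For fixed $k$, every conditional mixed moment of this array differs by $o(1)$ from that of an i.i.d. array with law $W$. By Hölder's inequality, this holds in every $L^p$, $p<\infty$.

*Step 2: positivity of cumulants.* Let $\chi_k(W)$ be the $k$th cumulant of $W$. Let $\mathbf X_k(\Lambda)$ be the $k$th cumulant tensor of $S/2$ given $\Lambda$. We use Good's root-of-unity formula [13]. With $\zeta=e^{2\pi\mathrm i/k}$, the vector $\sum_u\zeta^uS_u/2$ has vanishing conditional cumulants of all orders below $k$. Its $k$th conditional moment tensor is therefore $k\mathbf X_k(\Lambda)$. Hence
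$$\langle\mathbf X_k(\Lambda),\mathbf X_k(\Lambda')\rangle=\frac1{k^2}\,\mathbb E\Big[\Big(\sum_{u,v=1}^k\zeta^{u+v}t_{uv}\Big)^k\,\Big|\,\Lambda,\Lambda'\Big]=\chi_k(W)+o(1).$$
The last equality is the same cumulant computation for an i.i.d. array. It follows that, for any $k_1,\dots,k_m$,
$$\mathbb E\prod_i\chi_{k_i}(W)=\Big\|\mathbb E\bigotimes_i\mathbf X_{k_i}(\Lambda)\Big\|^2+o(1).$$

Let $\mu_i=\mathbb E[S\mid\Lambda=i]$. By Jensen's inequality, $\Pr[\Lambda=i]^2e^{\|\mu_i\|^2/16}\le\mathbb Ee^{t/4}\le C$. The entropy of $\Lambda$ is at most $\ln\gamma$, so $\mathbb E\|\mu_\Lambda\|^2=O(\ln\gamma)$. Thus the $N\times N$ matrix $\mathbb E\mathbf X_2$ has trace asymptotic to $\gamma/4$. Its squared Hilbert–Schmidt norm is therefore at least $\beta/16-o(1)$.

Pass to a subsequence along which $(\xi,\xi',W)$ converges in law. Tightness and convergence of the moments follow from (20). From now on $W$ denotes the limiting random law. It is the conditional law of the limiting $t$ given $(\xi,\xi',W)$, and
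$$\mathbb E\prod_i\chi_{k_i}(W)\ge0\ \text{ for all }k_1,\dots,k_m,\qquad\mathbb E\chi_2(W)\ge\beta/16.\tag{21}$$

*Step 3: continuation.* Put $M(z)=\int e^{z\tau}W(d\tau)$. We want to show $\mathbb E\ln M(1)\ge\beta/32$. The cumulant series is not yet known to converge at $1$, so we advance in small steps, as in Pringsheim's theorem.

We have $\mathbb EM(-1/4)<\infty$ and
$$\mathbb EM(1)^{1/4}\le\big(\mathbb E[wM(1)]\big)^{1/4}\big(\mathbb Ew^{-1/3}\big)^{3/4}<\infty.$$
So $\Xi=1+\ln^+M(1)+\ln^+M(-1/4)$ has a finite exponential moment. By convexity, $\ln M\le\Xi$ on $[-1/4,1]$ and $\ln M\ge-4\Xi$ on $[0,1]$.

For $0\le r<1$, let $W_r(d\tau)=e^{r\tau}W(d\tau)/M(r)$ and $\sigma=(1-r)/4$. Then $\int e^{\sigma|\tau|}dW_r\le2e^{5\Xi}$. Hence the $k$th moment of $W_r$ is at most $(C(k+\Xi)/\sigma)^k$ in absolute value, and its $L^2$ norm is at most $(Ck/\sigma)^k$.

Suppose that (21) holds for $W_r$. The $k$th moment equals $\chi_k$ plus a polynomial in the cumulants with nonnegative coefficients. Expanding its square and using (21), we get
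$$\|\chi_k(W_r)\|_2\le(Ck/\sigma)^k.$$
Thus $\sum_{k\ge1}\chi_k(W_r)z^k/k!$ converges almost surely on $|z|\le\rho$, where $\rho=c(1-r)\le\sigma$ and $c$ does not depend on $r$. By the identity theorem, its exponential is $M(r+z)/M(r)$. Its real part is therefore at most $5\Xi$, and Carathéodory's coefficient inequality gives
$$|\chi_k(W_r)|\le10\,\Xi\,k!\,\rho^{-k}.$$
For $0\le z<\rho$, the series
$$\chi_k(W_{r+z})=\sum_{m\ge0}\chi_{k+m}(W_r)\frac{z^m}{m!}$$
now converges in every $L^p$, $p<\infty$. Multiplying these series and taking expectations shows that (21) holds for $W_{r+z}$.

By iteration, (21) holds for every $W_r$ with $r<1$. Hence
$$\mathbb E\ln M(r)=r\,\mathbb E\chi_1(W)+\int_0^r(r-u)\,\mathbb E\chi_2(W_u)\,du\ge\frac{\beta r^2}{32}.$$
Let $r\uparrow1$, using $|\ln M(r)|\le4\Xi$. Jensen's inequality applied to $\mathbb E_\infty[we^t]=\mathbb E[wM(1)]$ finishes the proof. ∎

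### D. Proof of Theorem 1

Let $\beta<\infty$. By (14), it suffices to consider a sequence of schemes whose distortions $D$ are such that $D/\Delta^2$ has a finite limit. As in [3], append one coordinate so that every signal has energy exactly $\gamma$. This does not increase the distortion or change $\beta$.

Fix a test density $\nu$ on an interval $I$. Choose, in this order, a small $\epsilon$, a large $A$, a small $\eta$, and integers $L,T$ as specified below. None of them depends on $\gamma$.

*Step 1: a discrete subcode.* Divide $I$ into $n$ cells of width $\delta\sim\epsilon\Delta$, with $T$ dividing $n$. Group them into blocks of $T$ consecutive cells. Let $f_j$ be the minimum of $f$ on the block containing cell $j$. Averaging over a common offset within the cells, we find one signal $s_j$ per cell and a rescaled decoder $g$ with
$$\delta^3\sum_jf_j\,\mathbb E(g(s_j+Z)-j)^2\le D.\tag{22}$$

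The average MSE of the labels is $O(\epsilon^{-2})$. Delete those whose MSE exceeds $A$. Apply Lemma 3, and delete the labels with $\mathbb E|\tilde g-j|^\theta>A\,C(A)$. Lemma 4 applies to the remaining labels, with a constant depending only on $A$, $f$ and $I$. Let $L$ be given by Lemma 4(ii), and take $T\ge AL$. Since $L$ does not depend on the code, this choice is not circular.

Finally, delete the last $L$ labels of each block. For fixed $\epsilon$, the total deleted fraction is $O(1/A)$.

A *cluster* is a connected component of the neighbor graph on the surviving labels. It lies in one block, has at most $T$ signals, and has diameter at most $TL$. For a cluster $a$, let $x_a$ be the midpoint of its block and $f_a$ its weight.

*Step 2: the inequality within a block.* Call a block *good* if it has lost at most a fraction $A^{-1/2}$ of its labels. All but a fraction $O(A^{-1/2})$ of the blocks are good.

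For each block, let $Tv$ be the value of $V$ on its surviving labels, so that $v\le A$. Let $Th$ be the sum of $H_a$ over its clusters. Restore the deleted labels of a good block as signals that are arbitrarily far from each other and from the rest. This changes $V$ arbitrarily little, and each restored label adds at most $1$ to $H$. By (4) and subadditivity, $(v+1/12)(h+A^{-1/2})^4\ge\kappa$. For large $A$, it follows that
$$(v+1/12)h^4\ge\kappa_A:=\big(\kappa^{1/4}-(A+1)^{1/4}A^{-1/2}\big)^4,\tag{23}$$
and $\kappa_A\to\kappa$ as $A\to\infty$.

*Step 3: the two kinds of error add.* Let $p$ be the sum of the surviving $p_j$, and let $p_{\mathsf B}$ be its part from block $\mathsf B$. Decompose the posterior variance of the label by conditioning on its block. By (22),
$$\frac D{\delta^3}\ge\sum_{\mathsf B}f_{\mathsf B}Tv_{\mathsf B}+\frac12\sum_{\mathsf B\ne\mathsf B'}\operatorname{dist}(\mathsf B,\mathsf B')^2\int\frac{p_{\mathsf B}p_{\mathsf B'}}p,$$
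where the distance is measured in labels.

Fix a large $r$. Call a pair of clusters *tame* if $|x_a-x_b|\ge1/r$ and $|t_{jk}|\le r$ for all $j\in a$, $k\in b$. For such a pair, $p\le(1+\eta)(p_a+p_b)$ on each $G_{jk}$. Hence
$$\int\frac{p_ap_b}p\ge\frac1{1+\eta}\int[p_a,p_b]-\sum_{j\in a,k\in b}\int_{G_{jk}^c}[p_j,p_k].$$
For tame pairs, $d_{jk}^2\ge\gamma$ when $\gamma$ is large. Moreover, both $|j-k|$ and the block distance are asymptotic to $|x_a-x_b|/\delta$. Lemma 1(i),(ii) and Lemma 4(ii) therefore give
$$D\ge\delta^3\sum_{\mathsf B}f_{\mathsf B}Tv_{\mathsf B}+\frac{\sqrt\pi-o(1)}{4(1+\eta)}\Delta^3\delta\sum_{(a,b)\text{ tame}}(x_a-x_b)^2\sqrt{f_af_b}\,H_aH_b\,e^{\langle\bar s_a,\bar s_b\rangle/4}-(C_1\eta+o(1))\Delta^2.\tag{24}$$
The constant $C_1$ does not depend on $\eta$, $L$, $T$ or $r$.

*Step 4: averaging.* Let $\tilde\nu$ be the step density on the good blocks that is proportional to the value of $\nu$ at their midpoints. Draw a good block with probability $T\delta\tilde\nu$, and then a cluster $a$ in it with probability $H_a/(Th)$. Put
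$$x=x_a,\qquad\omega=\sqrt{f_a}\,h/\tilde\nu,\qquad S=\bar s_a.$$
Primes denote an independent copy, and $t=\langle S,S'\rangle/4$. Since $\sum_{\mathsf B}T\delta f_{\mathsf B}\le1$, (23) and (24) give
$$\frac D{\Delta^2}+\frac{\epsilon^2}{12}+C_1\eta+o(1)\ge\epsilon^2\kappa_A\,\mathbb E\frac{f_a^3}{\tilde\nu^5\omega^4}+\frac{\sqrt\pi}{4(1+\eta)\epsilon}\,\mathbb E\big[(x-x')^2\omega\omega'e^t\,\mathbf 1_{\rm tame}\big].\tag{25}$$

We check the hypotheses of Lemma 5 for $\xi=(x,\omega)$ and $w=(x-x')^2\omega\omega'$.

- The variable $\omega$ is bounded above and away from zero, uniformly in $\gamma$.
- We have $\gamma-(TL)^2\le\|S\|^2\le\gamma$, because $S$ lies in the convex hull of a cluster.
- Each cluster has probability $O(1/n)$, and $t\le\max_{j\in a,k\in a'}t_{jk}$. Since $n$ is of order $1/\Delta$, (19) shows that $\mathbb Ee^{t/4}$ is bounded.
- Along a subsequence, $(\xi,\xi',t)$ converges in law. The limit law of $x$ has a bounded density, so $\mathbb E_\infty w^{-1/3}<\infty$.

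By (19) and (20), the limiting upper probability that a pair is not tame tends to zero as $r\to\infty$. Let $\gamma\to\infty$ and then $r\to\infty$ in (25). Truncating the integrand shows that the last expectation is, in the limit, at least $\mathbb E_\infty[we^t]$. By Lemma 5, this is at least
$$\exp\big(2\mathbb E_\infty\ln|x-x'|+2\mathbb E_\infty\ln\omega+\beta/32\big).$$

Apply Jensen's inequality to the first expectation in (25), and then use $\epsilon^2\mathsf a+\mathsf b/\epsilon\ge3(\mathsf a\mathsf b^2/4)^{1/3}$. The terms in $\mathbb E_\infty\ln\omega$ cancel.

On the good blocks, $\tilde\nu/\nu=1+O(A^{-1/2})+o(1)$. The limit density of $x$ is thus at most $(1+O(A^{-1/2}))\nu$, so it tends to $\nu$ boundedly and in $L^1$ as $A\to\infty$. We conclude that
$$\lim\frac D{\Delta^2}+\frac{\epsilon^2}{12}+C_1\eta\ge\frac34\Big(\frac{\pi\kappa_A}{(1+\eta)^2}\,e^{J(\nu)-o_A(1)}\Big)^{1/3}e^{\beta/48},$$
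where $o_A(1)\to0$ as $A\to\infty$, uniformly in $\eta$.

Let $\eta\to0$, then $A\to\infty$, then $\epsilon\to0$, and take the supremum over $\nu$. This matches (14). It also shows that $J_f=J(\nu_*)$ is finite. As $0<\kappa\le1/12$, we have $0<\Omega_f<\infty$.

The case $\beta=\infty$ follows because $D(\gamma,N)$ is nonincreasing in $N$. For $D(\gamma)$, apply the case $\beta=0$ to a choice of $N\ge\gamma^3$ with $D(\gamma,N)\le D(\gamma)+\Delta^2/\gamma$. ∎

### E. Proof of Theorem 2

The upper bound was proved in Section III. For the lower bound, take a scheme with distortion $D\le2D(\gamma,N)$, and equalize the energies in dimension $N'=N+1$.

Fix a compact interval inside the support of $f$, and form (22) with $n=\lceil D^{-1/2}\rceil$ and $T=1$. The labels have bounded average MSE. Markov's inequality and Lemma 3 leave at least $n/2$ labels that satisfy Lemma 4 with a constant depending only on $f$. By the upper bound already proved, $e^{\gamma/16}/n\le Ce^{-\gamma/96}$. For two independent uniform surviving labels, (19) gives
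$$\mathbb Ee^{t/4}\le C(D/\Delta^2)^{3/8}+o(1).$$

Sidelnikov's inequality [11] states that i.i.d. unit vectors $e,e'$ in $\mathbb R^{N'}$ satisfy
$$\mathbb E\langle e,e'\rangle^{2k}\ge\frac{(2k-1)!!}{N'(N'+2)\cdots(N'+2k-2)}.$$
The odd moments are nonnegative. With $m=\gamma^2/(1536N')\le N'/2$, we obtain
$$\mathbb Ee^{t/4}\ge\sum_{k\le N'}\frac{m^k}{k!}\ge\frac{e^m}2.$$
Comparing the two bounds on $\mathbb Ee^{t/4}$ proves the theorem. ∎

## V. Transmission of Gaussian and Uniform Sources

We first bound $\kappa$. Take $u_j=j\sigma$ on a line, so that $V(u)/T\le\sigma^{-2}$. As $T\to\infty$,
$$\frac{H(u)}T\to\int_0^{\sigma/2}\Big(\sum_{j\in\mathbb Z}\varphi(y-j\sigma/2)^2\Big)^{1/2}dy.$$
As $\sigma\to0$, this is asymptotic to $\frac\sigma2(\sigma\sqrt\pi)^{-1/2}$. Hence
$$\kappa\le\frac1{16\pi},\qquad\Omega_f\le\frac34\Big(\frac{e^{J_f}}{16}\Big)^{1/3}.$$

Let $X\sim\mathcal N(0,1)$, and let $\nu$ have second moment $\sigma^2$. The semicircle law maximizes $\Sigma$ under this constraint [14], so $\Sigma(\nu)\le\ln\sigma-1/4$. The differential entropy of $\nu$ is at most $\frac12\ln(2\pi e\sigma^2)$. Therefore
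$$J(\nu)\le9\ln\sigma-\tfrac32\sigma^2+\tfrac32+\ln2\pi.$$
The right side is largest at $\sigma^2=3$, which gives
$$\Omega_{\rm Gaussian}\le\frac{3^{5/2}\pi^{1/3}}{8e}<1.05.$$

Let $X\sim\mathcal U[-1/2,1/2]$. Every density on this interval has nonpositive differential entropy. It also has $\Sigma(\nu)\le\ln\frac14$, since a unit interval has logarithmic capacity $1/4$ [14]. Thus $e^{J_f}\le4^{-4}$ and
$$\Omega_{\rm uniform}\le\frac3{64}<0.0469.$$

## VI. Comparison with Prior Work

The table lists asymptotic upper bounds on $e^{\gamma/6}D$. The ENR of [4] equals $\gamma/2$, and the constants stated there have been converted accordingly.

| Scheme | Channel uses | Uniform source | Gaussian source |
|---|---|---|---|
| Companding and orthogonal signals [1] | order $e^{\gamma/12}$ | $0.3884$ | $9.6622$ |
| Analog PPM [4] | unlimited | $0.091\,\gamma^{-1/3}$ | $4.44\,\gamma^{-1/3}$ |
| Theorem 1 and Section V | $\gamma^2/N\to\beta$ | $0.0469\,e^{\beta/48}\gamma^{-1/3}$ | $1.05\,e^{\beta/48}\gamma^{-1/3}$ |

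At $\beta=0$, the gains over [4] exceed 2.8 dB and 6.2 dB. Both bounds of [4] are already beaten with $N=\lceil\gamma^2/30\rceil$. With $N=\lceil\gamma^2\rceil$, the asymptotic loss relative to unlimited bandwidth is about 0.09 dB.

On the converse side, Theorem 1 identifies the power of $\gamma$ in Burnashev's bound [3] as $-1/3$ and characterizes the coefficient. Finding these quantities was posed as a problem in [4].

For log-concave sources, Theorems 1 and 2 and monotonicity in $N$ separate three bandwidth requirements.

1. The exponent $1/6$ is attained if and only if $N/\gamma\to\infty$.
2. The least $N$ that gives $D=O(e^{-\gamma/6})$, the performance of [1], is of order $\gamma^2/\ln\gamma$.
3. We have $D(\gamma,N)\sim D(\gamma)$ if and only if $N/\gamma^2\to\infty$.

The bounds of [5] concern the exponent at a fixed ratio $N/\gamma$. They do not resolve the terms in (2), and we do not claim to improve them at a fixed ratio.

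Two questions remain open. We do not know the universal constant $\kappa\in(0,1/(16\pi)]$ in closed form. Also, when $\gamma\ll N\ll\gamma^2$, Theorem 2 determines the order of the bandwidth loss but does not show that its coefficient is still $1/48$.
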